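# A complexity trichotomy for credal probabilistic circuits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Credal probabilistic circuits; Sum-product networks; Imprecise probabilities; Exact inference; Computational complexity

**Abstract.** Credal probabilistic circuits attach a set of weight vectors to each sum node of a probabilistic circuit. For factorizing functions that change sign, lower and upper expectations are NP-hard to compute in general, and the known polynomial-time cases require the part of the circuit affected by the signs to be a tree. We give an exact algorithm that runs in polynomial time whenever the bonds (minimal edge cuts) of that part have bounded size $k$. Trees are the case $k=1$. The dependence on $k$ is doubly exponential, which we prove necessary under the exponential time hypothesis. We then classify every class of circuit shapes that is closed under topological minors. With bounded bonds, exact inference is polynomial. With unbounded bonds and bounded treewidth, it is NP-hard but has a fully polynomial additive approximation scheme. With unbounded treewidth, it is NP-hard to approximate an upper posterior probability within any fixed error below $1/2$.

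## 1. Introduction

Sum-product networks (SPNs) are probabilistic circuits that build a joint distribution from univariate ones by mixing and multiplying [19]. Much of their compactness comes from reusing a subcircuit in several places, which creates cycles in the underlying undirected graph. For a precise model this reuse is harmless, as one pass from the leaves to the root gives the expectation of any factorizing function.

The credal sum-product networks (CSPNs) of Mauá et al. [14] let each weight vector range over a set, in the spirit of imprecise probability [21]. Reuse now matters, because two parents of a node may prefer different weights below it. Mauá et al. compute likelihood bounds on arbitrary graphs, and conditional expectations when no internal node is shared. Mattei et al. [13] meet the same obstacle in credal sentential decision diagrams. On multiply connected diagrams they obtain an outer approximation, which can be made exact by an exponential enumeration. Wijk et al. [22] use a related relaxation for credal networks, and Detavernier and De Bock [4] give exact robustness computations for generative forests, which are tree-shaped.

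The closest work to ours is that of Montalván Hernández et al. [17]. They prove that propagating intervals is exact in three cases: non-negative factorizing functions on any graph, general factorizing functions on trees, and functions with one signed factor on so-called $X_q$-queried structures. They also derive NP-hardness for unrestricted graphs from a result on credal networks [15]. These results leave open which graphs between the two extremes are tractable.

In this paper we answer that question in terms of the undirected shape of the circuit. The relevant quantity is the size $k$ of the largest bond, a graph parameter studied by Duarte et al. [6]. We give an exact algorithm for general factorizing functions that is polynomial for every fixed $k$, and all three cases of [17] reduce to $k=1$. We prove matching hardness results and determine when approximation remains possible. Table 1 summarizes the classification, which is stated as Theorem 7.

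**Table 1.** Inference over a class of shapes closed under topological minors, with credal sets given by their extreme points.

| Class of shapes | Exact inference | Additive approximation of posteriors |
|---|---|---|
| Bounded bonds | Polynomial (Theorems 1 and 5) | Not needed |
| Unbounded bonds, bounded treewidth | NP-hard (Theorem 3) | Fully polynomial scheme (Theorem 6) |
| Unbounded treewidth | NP-hard (Theorem 3) | NP-hard for every fixed error below $1/2$ (Theorem 4) |

Several of our tools are borrowed. Branching on shared values resembles cutset conditioning [18], and the restriction to interval endpoints is familiar from the 2U algorithm [7]. We organize the branching with the dominance frontiers of Cytron et al. [3]. The approximation scheme adapts the rounding that Mauá et al. [16] use for credal networks, together with discretization over a tree decomposition [1]. The route from planar hardness to all classes of unbounded treewidth follows Chandrasekaran et al. [2].

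Section 2 fixes the notation. Section 3 describes the exact algorithm, and Section 4 proves the lemmas needed to analyze it. Section 5 contains the upper and lower bounds, which Section 6 combines into the trichotomy. Section 7 concludes.

## 2. Preliminaries

We first recall the model and the queries, mostly in the notation of [17], and then introduce the graph concepts.

### 2.1. Credal sum-product networks

The structure of a CSPN is an acyclic directed graph with a single root $R$. We write $\operatorname{ch}N$ for the children of a node $N$, and $N{\downarrow}$ for $N$ together with its descendants. Each leaf $D$ carries a distribution for one variable, with expectation operator $\mathbb E_D$. The *scope* of $N$ is the set of variables of the leaves in $N{\downarrow}$.

Every other node is a sum or a product. The children of a sum node have equal scopes (*smoothness*), and those of a product node have disjoint scopes (*decomposability*). In particular, the sets $C{\downarrow}$ are pairwise disjoint for the children $C$ of a product node.

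A *cycle* consists of two distinct directed paths from a *top* node to a *bottom* node that share only their ends. A node is the top of a cycle exactly when the sets $C{\downarrow}$ of two of its children meet, so every top is a sum node.

Each sum node $S$ has a non-empty closed convex set $\mathcal W_S$ of probability vectors on $\operatorname{ch}S$, its *credal set*. A *selection* $\boldsymbol w$ picks one vector $\boldsymbol w_S$ from each of these sets. It is *extreme* if it picks only extreme points.

A function is *factorizing* if $f=\prod_X f_X$ with real univariate factors. Given $f$ and $\boldsymbol w$, a leaf $D$ for the variable $X$ has value $\mathbb E_D(f_X)$. A product node multiplies the values of its children, and a sum node averages them with weights $w_{S\to C}$. The value of the root is the expectation $\mathbb E_{\boldsymbol w}(f)$. Its minimum and maximum over all selections are $\underline{\mathbb E}(f)$ and $\overline{\mathbb E}(f)$.

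At most one child of a product node depends on any given node. This gives the following property.

**(A)** If the value of one node is treated as a free variable and everything else is evaluated as usual, then the value of every node is an affine function of that variable. In particular, all values are affine in each $\boldsymbol w_S$ separately.

### 2.2. Queries and their encoding

Evidence $e$ fixes the values of some variables and has a factorizing indicator $\mathbb 1_e$. For an observed continuous variable, leaf densities take the place of leaf probabilities. Put $p_{\boldsymbol w}=\mathbb E_{\boldsymbol w}(\mathbb 1_e)$ and $a_{\boldsymbol w}=\mathbb E_{\boldsymbol w}(f\mathbb 1_e)$. We assume that $p_{\boldsymbol w}>0$ for some selection and define
$$\underline{\mathbb E}(f\mid e)=\inf\{a_{\boldsymbol w}/p_{\boldsymbol w}:p_{\boldsymbol w}>0\}.$$
This agrees with the generalized Bayes rule [21] when $p_{\boldsymbol w}$ is always positive. Upper conditional expectations and upper probabilities $\overline{\mathbb P}(\cdot\mid e)$ use the supremum.

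In complexity statements, the leaf values are rational numbers included in the input, the credal sets are rational polytopes, and $L$ is the input length. A credal set is *listed* if it is given by its extreme points. We assume listed sets unless we say otherwise. This covers $\epsilon$-contamination and, after a polynomial-time conversion, sum nodes with boundedly many children.

**Lemma 1** *(Extreme selections).* *Lower and upper expectations, conditional or not, are attained at extreme selections. At such selections all node values have bit length polynomial in $L$.*

**Proof.** Write each $\boldsymbol w_S$ as a convex combination of extreme points. By (A), the pair $(a_{\boldsymbol w},p_{\boldsymbol w})$ is a convex combination of the pairs of extreme selections. A pair with $p=0$ has $a=0$, so $a_{\boldsymbol w}/p_{\boldsymbol w}$ is a weighted average of the ratios of extreme selections with $p>0$. Empty evidence gives the unconditional case.

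In the expansion of a node value, each monomial contains each weight and each leaf value at most once. The product of their denominators is therefore a common denominator. The absolute value is at most the product of $\max\{1,|y|\}$ over the leaf values $y$. □

### 2.3. Bonds, shapes and cores

Undirected graphs may have loops and parallel edges. When we apply an undirected notion to a CSPN, we ignore the directions of its edges.

**Definition 1** *(Bond).* Split the vertices of a connected graph into two non-empty connected sets. The edges between the two sets form a *bond*. We write $b(G)$ for the largest size of a bond in a component of $G$, with $b(G)=1$ if there is none.

Trees have $b=1$. Graphs in which no two undirected cycles share an edge have $b\le2$. Replacing every edge of a long undirected cycle by two parallel paths gives a 2-connected graph with arbitrarily many independent cycles and $b=4$.

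To *suppress* a vertex of degree two without a loop is to replace it and its two edges by a single edge. A *topological minor* is obtained by deleting edges and vertices and suppressing vertices. Every minor-closed class is closed under topological minors.

**Definition 2** *(Shape).* The *shape* of a connected graph is obtained by deleting vertices of degree one for as long as possible, and then suppressing vertices for as long as possible.

Subdividing edges and attaching pendant trees do not change the shape. They create new bonds only of size one or two, and they do not raise the treewidth above the larger of its old value and two. So if $G$ has shape $G'$, then
$$b(G)\le\max\{2,b(G')\},\qquad \operatorname{tw}(G)\le\max\{2,\operatorname{tw}(G')\}.\tag{1}$$

**Definition 3** *(Core).* Let $Q$ be a set of variables such that $f_X\ge0$ for all $X\notin Q$. A node $N$ is *sealed* if its scope avoids $Q$ and every path from $R$ to a descendant of $N$ passes through $N$. The *core* is the graph left after deleting the descendants of all sealed nodes.

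A structure is *$X_q$-queried* [17] if no path from $R$ to a leaf for $X_q$ uses an edge of a cycle.

**Lemma 2** *(The known cases).* *The core is a tree if $Q=\emptyset$, if the CSPN is a tree, or if $Q=\{X_q\}$ and the structure is $X_q$-queried.*

**Proof.** In the first case the root is sealed, and the second case is immediate. In the third case, smoothness implies that no top of a cycle has $X_q$ in its scope.

Let $B$ be a node with two parents, so that $B$ is the bottom of a cycle with some top $T$. Take a path $\pi$ from $R$ to $T$, and let $N$ be its first node without $X_q$ in its scope. Suppose that a path $\pi'$ from $R$ to a descendant of $N$ avoids $N$, and stop $\pi'$ at the first such descendant. The last node of $\pi$ before $N$ that lies on $\pi'$ is then the top of a cycle and has $X_q$ in its scope, a contradiction. Hence $N$ is sealed, and $B$ is not in the core. □

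### 2.4. Dominators

Here and in Sections 3 and 4, all graph notions refer to the core. A node $N$ *dominates* $M$ if every path from $R$ to $M$ contains $N$. Let $\operatorname{dom}N$ be the set of nodes that $N$ dominates, including $N$ itself. We use two standard facts [3,9].

- **(D1)** Every edge that enters $\operatorname{dom}N$ from outside ends in $N$. Consequently, a path from $N$ to a node of $\operatorname{dom}N$ stays in $\operatorname{dom}N$, and every node outside this set can be reached from $R$ without entering it.
- **(D2)** Any two sets $\operatorname{dom}N$ and $\operatorname{dom}N'$ are nested or disjoint.

By (D2), there is a set $\operatorname{imm}N$ of nodes such that the sets $\operatorname{dom}Y$ with $Y\in\operatorname{imm}N$ partition $\operatorname{dom}N\setminus\{N\}$. The *frontier* $\operatorname{fr}N$ consists of the nodes outside $\operatorname{dom}N$ that have a parent inside it. The *closure* $\operatorname{cl}N$ is the smallest set that contains $N$ and includes the frontier of each of its members. From (D1) we get
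$$\operatorname{ch}N\subseteq\operatorname{imm}N\cup\operatorname{fr}N,\qquad \operatorname{fr}Y\subseteq\operatorname{imm}N\cup\operatorname{fr}N\quad\text{for }Y\in\operatorname{imm}N.\tag{2}$$

Each connected component of $\operatorname{dom}N\setminus\{N\}$ has the form $\bigcup_{Y\in K}\operatorname{dom}Y$ for some $K\subseteq\operatorname{imm}N$. We call $K$ a *group* of $N$. If $N$ is not the top of a cycle, each component lies in $C{\downarrow}$ for a single child $C$, which dominates it. Each group then consists of one child.

## 3. Algorithm for exact inference in CSPNs

The algorithm of [17] stores a lower and an upper value at each node. Ours stores a table that also records which extremes were chosen at the shared nodes on which the node depends.

We first reduce the CSPN to its core. By Theorem 1 of [17], the lower and upper expectations of a non-negative factorizing function can be computed in polynomial time on any graph. The reason is that every node is then non-decreasing in its children, so optimizing each sum node from the leaves upwards optimizes all nodes at once. We apply this to the sealed nodes. The weights below a sealed node affect the rest of the CSPN only through its value. Hence each leaf of the core ranges independently over a known interval, which is a single point for an original leaf.

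A *polarity* on a set of nodes is a map from that set to $\{\min,\max\}$. For every node $N$ and every polarity $\sigma$ on $\operatorname{cl}N$ we compute a number $V(N,\sigma)$. A polarity on a larger set is understood to be restricted to $\operatorname{cl}N$. We write $\operatorname{opt}$ for the operation $\sigma(N)$.

For a leaf, $V(N,\sigma)$ is the endpoint of its interval selected by $\sigma(N)$. For a product node,
$$V(N,\sigma)=\operatorname*{opt}_{\tau}\ \prod_{C\in\operatorname{ch}N}V(C,\sigma\tau),\tag{3}$$
and for a sum node,
$$V(N,\sigma)=\operatorname*{opt}_{\boldsymbol w_N\in\mathcal W_N}\ \operatorname*{opt}_{\tau}\ \sum_{C\in\operatorname{ch}N}w_{N\to C}\,V(C,\sigma\tau).\tag{4}$$
Here $\tau$ ranges over the polarities on $\operatorname{imm}N$, and $\sigma\tau$ is the union of the two maps. Their domains are disjoint by Lemma 3 below, and they cover $\operatorname{cl}C$ by (2). Since $\operatorname{cl}R=\{R\}$, the table of the root has two entries, which are the output.

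We do not enumerate all $\tau$. The entry of a child in $\operatorname{fr}N$ does not depend on $\tau$, and that of a child in a group $K$ depends on $\tau$ only through its restriction to $K$. This leads to two cases.

- If $N$ is not the top of a cycle, every child independently offers at most two values. We evaluate (3) by interval multiplication and (4) by one linear optimization over $\mathcal W_N$, as in [17].
- If $N$ is the top of a cycle, we go through the extreme points of $\mathcal W_N$. For each of them the sum in (4) splits over the groups, and we try the $2^{|K|}$ polarities on each group $K$ separately.

## 4. Intermediate results

We show that the tables are correct on every graph, and then that small bonds keep them small.

**Lemma 3** *(Partition by the closure).* *The sets $\operatorname{dom}Z$ with $Z\in\operatorname{cl}N$ partition $N{\downarrow}$.*

**Proof.** Their union lies in $N{\downarrow}$, contains $N$ and is closed under taking children, so it equals $N{\downarrow}$.

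If two of them meet, then by (D2) some $Z\in\operatorname{cl}N$ dominates a different $Z'\in\operatorname{cl}N$. Choose such a pair with $Z'$ as early as possible in a topological order starting at the root. We have $Z'\ne N$, so $Z'\in\operatorname{fr}Z''$ for some $Z''\in\operatorname{cl}N$ that precedes $Z'$. A parent of $Z'$ lies in $\operatorname{dom}Z''$, and by (D1) it also lies in $\operatorname{dom}Z$. These two sets are therefore nested. As $Z'$ belongs only to $\operatorname{dom}Z$, the node $Z$ dominates $Z''\neq Z$. This contradicts the choice of $Z'$. □

The *parameters of* $\operatorname{dom}N$ are the weight vectors of its sum nodes and the values of its leaves. Together with the values of the nodes in $\operatorname{fr}N$, they determine the value of $N$.

**Lemma 4** *(Meaning of the tables).* *Give every $Z\in\operatorname{fr}N$ the value $V(Z,\sigma)$. Then $V(N,\sigma)$ is the minimum or the maximum, according to $\sigma(N)$, of the value of $N$ over the parameters of $\operatorname{dom}N$.*

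**Proof.** We use induction from the leaves, where the claim holds by definition. Enumerate $\operatorname{imm}N$ as $Y_1,\dots,Y_m$ with descendants first. By (2),
$$\operatorname{fr}Y_i\subseteq\{Y_1,\dots,Y_{i-1}\}\cup\operatorname{fr}N.$$
Thus the parameters of $\operatorname{dom}Y_i$ do not affect $Y_1,\dots,Y_{i-1}$, and $V(Y_i,\sigma\tau)$ depends on $\tau$ only through $\tau(Y_1),\dots,\tau(Y_i)$.

Suppose that $Y_j$ has the value $V(Y_j,\sigma\tau)$ for all $j<i$. By the induction hypothesis, the two choices of $\tau(Y_i)$ make $V(Y_i,\sigma\tau)$ the least and the greatest value of $Y_i$ over the parameters of $\operatorname{dom}Y_i$. Applying this for $i=1,\dots,m$ shows that, for every $\tau$, some parameters give all the $Y_i$ the values $V(Y_i,\sigma\tau)$. Every candidate in (3) or (4) is therefore an attainable value of $N$.

Conversely, start from optimal parameters of $\operatorname{dom}N$, which exist by compactness, and treat $i=1,\dots,m$ in turn. By (D1), the parameters of $\operatorname{dom}Y_i$ influence $N$ only through the value of $Y_i$. By (A), this influence is affine. We can thus move $Y_i$ to its least or its greatest value without losing optimality, and we define $\tau(Y_i)$ accordingly. At the end every $Y_i$ has the value $V(Y_i,\sigma\tau)$, so the optimum is one of the candidates. □

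The next lemma connects the directed quantities to the undirected graph. The ordering in its proof is similar to the low-high orders of Georgiadis and Tarjan [9].

**Lemma 5** *(Closures and groups are small).* *If every bond of the core has at most $k\geq1$ edges, then every closure has at most $2^{k-1}$ nodes and every group has at most $k2^{k-1}$ nodes.*

**Proof.** The closure of $R$ is a singleton, so let $N\ne R$. Divide the core into *parts*: the sets $\operatorname{dom}Z$ for $Z\in\operatorname{cl}N$, and the complement $O$ of $N{\downarrow}$. Each part is connected. For $O$ this holds because it contains $R$ and all ancestors of its members.

Every $Z\in\operatorname{cl}N\setminus\{N\}$ has parents in two different parts, neither of them its own. Indeed, $Z\in\operatorname{fr}Z'$ for some $Z'\in\operatorname{cl}N$, so it has a parent in $\operatorname{dom}Z'$. It also has a parent outside that set, since $Z'$ does not dominate it.

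We arrange the parts in a row while marking some edges. The *load* of a gap between neighboring parts is the number of marked edges with one end on each side of the gap. Start with the row $(\operatorname{dom}N,O)$ and mark one edge from $O$ to $N$. Take the remaining $Z\in\operatorname{cl}N$ with ancestors first. For each of them, mark two edges into $Z$ from different parts, which are already in the row, and insert $\operatorname{dom}Z$ into any gap between those two parts.

An insertion replaces a gap of load $\ell$ by two gaps of load at least $\ell+1$, and it decreases no other load. The sum of $2^{-\text{load}}$ over the gaps therefore never exceeds its initial value $1/2$.

In the final row, every part except the first is adjacent to a part on its left, and every part except the last is adjacent to a part on its right. Both sides of every gap are thus connected. Each gap defines a bond, so its load is at most $k$. There are $|\operatorname{cl}N|$ gaps, which gives $|\operatorname{cl}N|\,2^{-k}\le1/2$.

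Now let $K$ be a group of any node $N$, with component $\Gamma$. The complement of $\Gamma$ is connected: by (D1), the node $N$ and all nodes outside $\operatorname{dom}N$ can be reached from $R$ without entering $\Gamma$, and the other components are adjacent to $N$. The edges leaving $\Gamma$ thus form a bond, so $K$ contains at most $k$ children of $N$.

A path from $N$ to any $Y\in K$ begins with one such child $C$ and then stays in $\Gamma$. Whenever it leaves a set $\operatorname{dom}Y'$ with $Y'\in K$, it arrives at a node of $K\cap\operatorname{fr}Y'$. Hence $Y\in\operatorname{cl}C$, and $K$ is covered by at most $k$ closures. □

**Example 1.** In Example 1 of [17], the root has two children with values $-s$ and $s$, where $s\in[1.45,1.55]$ is the value of a shared sum node. The weight of the first child lies in $[0.45,0.55]$. Interval propagation uses different endpoints of $s$ in the two children and returns the lower bound $-0.2$. In our algorithm the shared node belongs to the closure of both children, so (4) uses the same endpoint in both. It returns the exact value $(0.45-0.55)\cdot1.55=-0.155$.

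## 5. Main results

We begin with exact unconditional inference. We then prove three hardness results, and finally turn to exact and approximate conditional inference.

### 5.1. Unconditional expectations

**Theorem 1** *(Bounded bonds).* *Consider a CSPN and any factorizing function $f$, and let $k=b(G)$ for the core $G$. Assume that the credal sets at the tops of cycles of the core are listed. The others may be given by linear inequalities. Then the algorithm of Section 3 returns*
$$V(R,\min)=\underline{\mathbb E}(f)\qquad\text{and}\qquad V(R,\max)=\overline{\mathbb E}(f)$$
*in time $2^{(k+1)2^{k-1}}L^{O(1)}$.*

**Proof.** The root dominates the whole core and has an empty frontier, so Lemma 4 gives the two equalities.

The core, closures and groups are found by polynomially many reachability computations. By Lemma 5, a table has at most $2^{2^{k-1}}$ entries, and a group has at most $2^{k2^{k-1}}$ polarities. The remaining work per entry is polynomial. Finally, by Lemmas 3 and 4 and property (A), every entry is the value of its node under some extreme selection. All numbers therefore have polynomial bit length by Lemma 1. □

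The algorithm need not know $k$, and the degree of the polynomial does not depend on it. At nodes that are not tops of cycles of the core, any routine for linear optimization over the credal set suffices. By Lemma 2, the settings of Theorems 1, 2 and 3 of [17] all have $k=1$ and require no listed sets.

### 5.2. Hardness for graphs with large bonds

Our reductions are easier to describe without scopes. A *scheme* is an acyclic directed graph whose sinks are *inputs*, each ranging over a rational interval. Every other node is either a rational affine function of its children, or a product of children $C$ with pairwise disjoint sets $C{\downarrow}$. A *corner* sets each input to an endpoint of its interval. A scheme is *convex* if its intervals lie in $[0,1]$ and every affine node is a convex combination of its children and the constant $1$.

**Lemma 6** *(From schemes to CSPNs).* *The following can be constructed in polynomial time, with at most two extreme points per credal set and with extreme selections corresponding to corners.*

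*(a) From a scheme with one source $F$: a CSPN of the same shape and a factorizing $f$ such that $\mathbb E_{\boldsymbol w}(f)$ ranges over the values of $F$.*

*(b) From a convex scheme with two sources $F_1,F_0>0$ and a rational $\lambda>0$: a CSPN over binary variables and evidence $e$ such that the posterior odds of $X_q=1$ range over the values of $\lambda F_1/F_0$. Its shape is that of the scheme with an edge added between the sources.*

**Proof.** All leaves are point masses, and each leaf has a single parent.

For (a), let $f$ be the product of all variables. An input with interval $[l,u]$ becomes a sum node with unrestricted weights over point masses at $l$ and $u$, for a new variable. An affine node $\alpha_0+\sum_{i=1}^m\alpha_iy_i$ also gets a new variable. It becomes the uniform mixture of a point mass at $(m+1)\alpha_0$ and of the products of each $y_i$ with a point mass at $(m+1)\alpha_i$.

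For (b), an input becomes a mixture of point masses at $0$ and $1$ for a new variable, the latter having weight in $[l,u]$. A convex combination becomes a precise sum node, in which the constant is a point mass at $1$ for a variable in its scope. A new root mixes the products $[X_q=1]\cdot F_1$ and $[X_q=0]\cdot F_0$ in the ratio $\lambda:1$, where the brackets denote point masses. The evidence sets all variables other than $X_q$ to $1$.

In both cases products are decomposable, since every variable of the scheme is introduced for a single node. To obtain smoothness, multiply each child of a sum node, on the edge from that sum node, by point masses at $1$ for the variables it lacks. This changes neither values nor existing scopes. Apart from joining the sources in (b), we have only subdivided edges and attached pendant trees. □

We first show that the double exponential in Theorem 1 belongs to the problem and is not an artifact of the algorithm.

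**Theorem 2** *(Dependence on the bond size).* *Computing $\underline{\mathbb E}(f)$ for factorizing $f$ is NP-hard on CSPNs whose bonds have size $k=O(\log L)$. Under the exponential time hypothesis [10], it cannot be done in time $2^{2^{o(k)}}L^{O(1)}$.*

**Proof.** We reduce from Partition [8]: given non-negative integers $r_1,\dots,r_n$ with maximum $r\ge1$, decide whether some choice of $x_i\in\{-r_i,r_i\}$ has sum zero. By adding zeros we may assume $n=2^h\ge2$. Take inputs $x_i\in[-r_i,r_i]$, and put
$$\Lambda=(n^2r)^n,\qquad \kappa=\frac1{8\Lambda},\qquad \kappa_j=4^{j-1}\kappa.$$

We combine the inputs along a complete binary tree into *blocks*, each with two outputs $u$ and $v$. A block of level $0$ is one input, with $u=v=x_i$. A block of level $j$ combines two disjoint blocks $(u_1,v_1)$ and $(u_2,v_2)$ of level $j-1$ by
$$u=u_1+\frac c2,\qquad v=v_2-\frac c2,\qquad c=\kappa_jv_1u_2-v_1+u_2.\tag{5}$$
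This is a scheme, because $c=\kappa_jP+1/\kappa_j$ for the product $P=(v_1+1/\kappa_j)(u_2-1/\kappa_j)$. Thus $u$ is an affine node with children $u_1,P$, and $v$ is one with children $P,v_2$. The source is the difference $d=u-v$ of the outputs of the last block.

*The value.* Fix a corner and regard the outputs in (5) as polynomials in $\kappa$. They satisfy
$$u+v=u_1+v_2,\qquad u-v=(u_1-v_1)+(u_2-v_2)+4^{j-1}\kappa\,v_1u_2.$$
By induction, at $\kappa=0$ both outputs of a block equal the mean of its inputs. So $4^{j-1}v_1u_2$ at $\kappa=0$ is the product of the input sums of the two sub-blocks. It follows that $d$ has constant term $0$ and linear coefficient $\sum_{i<i'}x_ix_{i'}$.

Let $m_0=r$ and $m_j=n^2m_{j-1}^2$. Since $2m_{j-1}+4^{j-1}m_{j-1}^2/2\le m_j$, the absolute coefficients of an output of level $j$ sum to at most $m_j$. We have $n^2m_h=\Lambda$, so those of $d$ sum to at most $\Lambda$. Therefore
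$$\left|\frac d\kappa+\frac12\sum_ir_i^2-\frac12\Big(\sum_ix_i\Big)^2\right|\le\kappa\Lambda=\frac18.$$
The minimum of $d/\kappa+\frac12\sum_ir_i^2$ is attained at a corner. It is at most $1/8$ for a positive instance and at least $3/8$ otherwise. All constants have polynomial bit length.

*The bonds.* Place each block recursively on a line, in the order
$$u,\quad\text{first sub-block},\quad v_1+1/\kappa_j,\quad P,\quad u_2-1/\kappa_j,\quad\text{second sub-block},\quad v.$$
Consecutive nodes are adjacent, and the source closes the line into a circle through all nodes. The remaining edges, of the form $uP$ and $Pv$, are non-crossing chords. At most $h$ of them pass over any point of the line between two nodes.

The two sides of a bond cannot interleave on the circle, because two disjoint paths would then cross. The side without the source is thus an interval of the line, and the bond has at most $2h+2$ edges.

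Lemma 6(a) now gives a CSPN with $k\le2\log_2n+2$. An algorithm with the stated running time would solve Partition in time $2^{n^{o(1)}}L^{O(1)}$, and hence 3-SAT in subexponential time. □

**Remark 1.** The listing assumption in Theorem 1 cannot be dropped unless P = NP. Let a root have children with values $x_i$ and $-x_i$, where $x_i\in[-1,1]$, for $i=1,\dots,n$. Give them the weights $(1\pm z_i)/(2n)$, subject to $z\in[-1,1]^n$ and $\sum_ir_iz_i=0$. This graph has $k=2$. Its upper expectation is $\max_z\|z\|_1/n$, which equals $1$ exactly when the Partition instance is positive. This is the known hardness of norm maximization [12].

Next we show that every class of shapes with unbounded bonds is hard.

**Theorem 3** *(Unbounded bonds).* *Let $\mathcal G$ be a class of graphs that is closed under topological minors and on which $b$ is unbounded. For CSPNs over binary variables with shape in $\mathcal G$, it is NP-hard to decide whether $\overline{\mathbb P}(X_q=1\mid e)\ge1/2$, and also whether $\overline{\mathbb E}((2X_q-1)\mathbb 1_e)\ge0$.*

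**Proof.** An *$n$-ladder* has two sides, each of which is a single vertex or a path on $n$ vertices. It has $n$ further edges, the $i$-th of which joins the $i$-th (or only) vertices of the two sides. There are three types, according to how many sides are paths. We claim that $\mathcal G$ contains all ladders of one type.

Take a member of $\mathcal G$ with a very large bond, and put a midpoint on each edge of the bond. On each side, choose a minimal tree that connects the midpoints through that side. Its leaves are exactly the midpoints. A tree with sufficiently many leaves has a vertex of high degree or a path through many branching vertices. So many of its leaves are joined by otherwise disjoint paths either to one vertex or to distinct vertices of one path.

Apply this to the first side, and then to the second side with the midpoints that were retained. If both sides give paths, the Erdős–Szekeres theorem provides many midpoints that occur in the same or in opposite order on them. We obtain an arbitrarily large ladder as a topological minor. One type occurs for infinitely many $n$, and hence for all $n$. Fix that type.

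We reduce from Subset Product [8]: given positive integers $r_0,r_1,\dots,r_n$, decide whether $\prod_{i\in I}r_i=r_0$ for some $I\subseteq\{1,\dots,n\}$. Take inputs $x_i\in[0,1]$, put $\gamma=1/r_0$, and define
$$A=\prod_{i=1}^n\Big(\frac1{r_i}+\Big(1-\frac1{r_i}\Big)x_i\Big),\qquad B=\prod_{i=1}^n\Big(\frac1{r_i^2}+\Big(1-\frac1{r_i^2}\Big)x_i\Big).$$
Compute each of $A$ and $B$ by one product node or by a chain of binary products, as the type requires. Apply Lemma 6(b) with
$$F_1=A,\qquad F_0=\frac{B+\gamma^2}{1+\gamma^2},\qquad\lambda=\frac{2\gamma}{1+\gamma^2}.$$
The resulting shape is that of an $(n+1)$-ladder of the fixed type, so it lies in $\mathcal G$.

At the corner where $x_i=0$ exactly for $i\in I$, we have $A=1/\prod_{i\in I}r_i$ and $B=A^2$. The posterior odds are $2\gamma A/(A^2+\gamma^2)$. They are at most $1$, with equality exactly when $A=\gamma$. Lemma 1 gives the first claim. The evidence has positive probability under every selection, so the second question is equivalent to the first. □

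Ladders have treewidth at most two, and the gap in this reduction is exponentially small. On planar shapes the gap can be made almost maximal.

**Theorem 4** *(Planar shapes).* *Fix $0<\epsilon<1/2$. For CSPNs over binary variables whose shape is planar with maximum degree three, it is NP-hard to distinguish $\overline{\mathbb P}(X_q=1\mid e)\ge1-\epsilon$ from $\overline{\mathbb P}(X_q=1\mid e)\le\epsilon$.*

**Proof.** It is NP-hard to decide whether a 2-connected cubic planar graph $H$ has a vertex cover of size at most $s$ [23]. Let $H$ have $n$ vertices and $m$ edges, and put
$$M=2n+2m+\lceil\log_2(1/\epsilon)\rceil,\qquad\theta=4^{-M}.$$
For every vertex $v$ and incident edge $g$, take an input $x_{vg}\in[\theta,1]$. We will build a convex scheme with sources
$$F_1=\prod_g y_g,\qquad F_0=\prod_v y_v.\tag{6}$$
Here $y_g$ is a convex combination of the two inputs of $g$, and $y_v$ is one of the three inputs of $v$. All coefficients will be at least $1/4$.

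*The value.* At a corner, call a vertex or edge *active* if one of its inputs equals $1$. Its factor in (6) lies in $[1/4,1]$ if it is active and equals $\theta$ otherwise. Let $c$ be the number of active vertices plus the number of inactive edges. With the rational number $\lambda=\theta^{\,n-s-1/2}$ we get
$$4^{-m}\theta^{\,c-s-1/2}\le\lambda F_1/F_0\le4^n\theta^{\,c-s-1/2}.$$

The minimum of $c$ over the corners is the size of a smallest vertex cover. Indeed, the active vertices together with one end of each inactive edge form a cover. Conversely, setting exactly the inputs of a cover to $1$ leaves no edge inactive.

If a cover of size at most $s$ exists, some corner thus has odds at least $2^{M-2m}\ge1/\epsilon$. Otherwise every corner has odds at most $2^{2n-M}\le\epsilon$. By Lemmas 1 and 6(b), it remains to realize (6) by a scheme that is planar and has maximum degree three after its sources are joined.

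*Two non-crossing trees.* Draw $H$ on the sphere and subdivide each edge $g=vv'$ into the path $v,x_{vg},g,x_{v'g},v'$. Choose a spanning tree $T$ of $H$ and root it at one of its leaves $r$, so that every vertex has at most two children.

For each edge of $T$, draw a new arc between its ends, close to one side of the edge. At a vertex with two children, use the sides that face the empty angle between the two corresponding edges. Such an angle exists because $H$ is cubic. The arcs form a tree $T_0$ rooted at $r$, in which the arcs to the children of each vertex are consecutive around it.

Each arc cuts a thin strip from a face of $H$. Place a new vertex in what remains of each face. Join the midpoint $g$ of every edge outside $T$ to the face vertices on both of its sides. Join the midpoint of every edge of $T$ to the face vertex on the side away from its arc. The duals of the edges outside $T$ form a spanning tree of the dual graph, so these new edges form a tree $T_1$ that contains all midpoints.

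Root $T_1$ at a face vertex whose remaining face touches $r$, and join that vertex to $r$. No crossing arises, since we have added only a star inside each face. Discard the face vertices that have no children.

*The nodes.* Every vertex $z$ of $T_0$ or $T_1$ now has one parent edge, where the two roots use the edge that joins them. Its edges to its children are consecutive around it, and its remaining edges lead to its inputs. Within a small disc, we replace $z$ by nodes that pass $Jy_z$ to the parent edge, where $J$ is the product of the values received from the children. A factor is omitted if there are no children or no inputs.

Consecutive edges can be combined without crossings by a binary tree of products, or of averages with weights $1/2$. This handles every cyclic order around $z$ except

> parent edge, some inputs, children, further inputs.

In that case let $y$ and $y'$ be the averages of the two runs of inputs. We use four nodes: a copy of $J$, the products $yJ$ and $Jy'$, and their average $\frac12yJ+\frac12Jy'$. They form a quadrilateral with one further edge at each vertex, and these four edges leave in the required cyclic order.

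All degrees are at most three. Each input passes through at most two averages, so its coefficient is at least $1/4$. Each input is adjacent to only one vertex of each tree, so the children of every product have nothing in common below them. The roots of $T_1$ and $T_0$ compute $F_1$ and $F_0$, as required. □

### 5.3. Conditional expectations

As in [14,17], conditional queries on one variable reduce to unconditional ones.

**Theorem 5** *(Exact conditional expectations).* *Let $f_q$ be a function of an unobserved variable $X_q$. Under the assumptions of Theorem 1 with $Q=\{X_q\}$, both $\underline{\mathbb E}(f_q\mid e)$ and $\overline{\mathbb E}(f_q\mid e)$ can be computed exactly in time $2^{(k+1)2^{k-1}}L^{O(1)}$.*

**Proof.** Since $p_{\boldsymbol w}=0$ implies $a_{\boldsymbol w}=0$, every rational $\mu$ satisfies
$$\underline{\mathbb E}(f_q\mid e)<\mu\iff\underline{\mathbb E}\big((f_q-\mu)\mathbb 1_e\big)<0.$$
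Theorem 1 decides the right-hand side, with the same core for every $\mu$. By Lemma 1, the answer is a fraction whose numerator and denominator are bounded in absolute value by $2^\beta$, for some $\beta$ polynomial in $L$. After $O(\beta)$ bisection steps the remaining interval contains only one such fraction, which we recover by continued fractions. The upper expectation follows by changing the sign of $f_q$. □

Taking $f_q$ to be the difference of two class indicators decides credal dominance within the same time.

Bounded treewidth is enough for approximation, even when we condition a function with arbitrarily many signed factors. The difficulty is that the evidence may be exponentially unlikely, while cancellation rules out a relative error bound on signed values. We avoid this by carrying two non-negative numbers at each node.

**Theorem 6** *(Approximation for bounded treewidth).* *Consider a CSPN whose graph has treewidth at most $t\ge1$, a factorizing $f$ with $|f_X|\le1$ for all $X$, possibly empty evidence $e$, and $0<\epsilon\le1/2$. Then $\underline{\mathbb E}(f\mid e)$ and $\overline{\mathbb E}(f\mid e)$ can be computed within additive error $\epsilon$ in time $(L/\epsilon)^{O(t)}$.*

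**Proof.** *Removing signs.* We evaluate the circuit on pairs $u=(u^+,u^-)$ of non-negative numbers. Sums and scalar multiples act coordinatewise, and the product is
$$u\star v=(u^+v^++u^-v^-,\ u^+v^-+u^-v^+).$$
A leaf with value $p$ for $\mathbb 1_e$ and value $a$ for $f\mathbb 1_e$ receives $\frac12(p+a,p-a)$, which is non-negative since $|a|\le p$. The maps $u\mapsto u^+\pm u^-$ preserve sums and products. The pair $u_R$ of the root therefore satisfies
$$\frac{a_{\boldsymbol w}}{p_{\boldsymbol w}}=\rho(u_R),\qquad\text{where }\rho(u)=\frac{u^+-u^-}{u^++u^-}.$$

*Rounded evaluation.* Compute a rooted binary tree decomposition of width $O(t)$ [11], with $R$ in its root bag. Let it have $m=L^{O(1)}$ bags, let $n$ be the number of nodes of the CSPN, and put $\delta=\epsilon/(mn)$. To *round* a pair is to truncate its coordinates to $\lceil\log_2(1/\delta)\rceil+1$ significant binary digits. This multiplies each coordinate by a factor in $[1-\delta,1]$.

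Assign each edge to one bag that contains both its ends. For an extreme selection we define rounded pairs $\tilde u_N$ from the leaves of the CSPN upwards. At a leaf we round its pair. For an internal node $N$ and a bag $B$ containing it, the *partial result* $s_{N,B}$ is obtained by combining the following terms with the operation of $N$ and then rounding:

- the partial results $s_{N,B'}$ of the child bags $B'$ of $B$ that contain $N$;
- for each edge $N\to C$ assigned to $B$, the pair $w_{N\to C}\tilde u_C$ if $N$ is a sum node, and $\tilde u_C$ if it is a product node.

An empty sum is $(0,0)$ and an empty product is $(1,0)$. We let $\tilde u_N$ be the partial result at the highest bag containing $N$.

Each node is evaluated with at most $m$ roundings, and both operations are monotone. By induction,
$$(1-\delta)^{m|N\downarrow|}\,u_N\le\tilde u_N\le u_N\quad\text{coordinatewise.}\tag{7}$$
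At a sum node the induction uses $|C{\downarrow}|\le|N{\downarrow}|-1$. At a product node the exponents of the children add, and decomposability gives $\sum_C|C{\downarrow}|=|N{\downarrow}|-1$. The same bound holds for partial results.

By (7), $(1-\epsilon)u_R\le\tilde u_R\le u_R$, so the two pairs have the same zero coordinates. If exactly one coordinate is zero, they have the same value of $\rho$. If neither is zero, then $\rho(u)=\tanh(\frac12\ln(u^+/u^-))$ gives
$$|\rho(\tilde u_R)-\rho(u_R)|\le\tfrac12|\ln(1-\epsilon)|\le\epsilon.$$
By Lemma 1, it suffices to find all non-zero pairs $\tilde u_R$ that arise from extreme selections, and to return the least and greatest value of $\rho$ among them.

*Dynamic programming.* As in Lemma 1, every non-zero coordinate of an exact partial result lies between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. By (7) the same is true after rounding. So the rounded pairs belong to an explicit set of size $(L/\epsilon)^{O(1)}$.

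A *label* of a bag $B$ specifies, for each $N\in B$, a pair $\tilde u_N$, a partial result $s_{N,B}$ if $N$ is internal, and an extreme point of $\mathcal W_N$ if $N$ is a sum node. A labeling is *consistent* if adjacent bags agree on the pairs $\tilde u_N$ and extreme points of their common nodes, and all the defining equations above hold. Each condition involves only a bag and its children.

Because the CSPN is acyclic, the consistent labelings are exactly the rounded evaluations of the extreme selections. A bag has $(L/\epsilon)^{O(t)}$ labels. One upward pass over the decomposition finds those labels of the root bag that extend to a consistent labeling, and hence all possible pairs $\tilde u_R$. □

## 6. The impact of cycles on complexity

The preceding results leave no class of shapes unclassified. By *exact inference* we mean either of two tasks: computing lower and upper expectations of factorizing functions, or computing lower and upper conditional expectations of a function of one variable.

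**Theorem 7** *(Trichotomy).* *Let $\mathcal G$ be a class of graphs closed under topological minors, and consider the CSPNs with listed credal sets whose shape lies in $\mathcal G$. Exactly one of the following cases applies.*

1. *The bonds of $\mathcal G$ have bounded size. Then both exact inference tasks can be solved in polynomial time.*
2. *The bonds of $\mathcal G$ have unbounded size and its treewidth is bounded. Then both tasks are NP-hard. For factors bounded by one in absolute value, both can be approximated within additive error $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*
3. *The treewidth of $\mathcal G$ is unbounded. Then both tasks are NP-hard, and so is approximating an upper posterior probability within any fixed additive error below $1/2$.*

**Proof.** Suppose that the treewidth is unbounded. Robertson and Seymour [20] proved that the graphs excluding any fixed planar graph as a minor have bounded treewidth. Every planar graph is therefore a minor of a member of $\mathcal G$. A simple minor of maximum degree three is also a topological minor [5, Section 1.7]. Loops and parallel edges can be removed by subdivision and restored by suppression, so $\mathcal G$ contains every planar graph of maximum degree three.

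These graphs include ladders with arbitrarily large bonds. The three cases are thus mutually exclusive, and they are clearly exhaustive. Case 3 follows from Theorems 3 and 4.

In case 1, inequality (1) bounds the bonds of the CSPN. Every bond of the core extends to a bond of the CSPN by placing the deleted nodes on the side of their sealed ancestor in the core. Hence Theorems 1 and 5 apply with a fixed $k$. Case 2 follows from Theorem 3, inequality (1) and Theorem 6. □

The error bound in case 3 is optimal, because the constant answer $1/2$ always has error at most $1/2$. As examples, circuits whose undirected cycles are edge-disjoint fall under case 1, series-parallel circuits under case 2, and planar circuits under case 3. The number of cycles is unbounded in all three.

## 7. Conclusions

We have extended exact polynomial-time inference in CSPNs from tree-shaped cores to cores with bounded bonds. Unless P = NP, no class of shapes closed under topological minors is tractable beyond this condition. Under the exponential time hypothesis, the doubly exponential dependence on the bond size cannot be avoided. For approximation, the corresponding boundary is bounded treewidth.

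The classification concerns the worst case over all circuits of a given undirected shape. Particular orientations or sign patterns can be easier, as the passage to the core already shows, and a classification that accounts for them remains open. It would also be useful to know whether the exponent $O(t)$ in Theorem 6 is necessary, and which compact descriptions of credal sets can replace lists of extreme points at the tops of cycles.

## References

[1] D. Bienstock, G. Muñoz, LP formulations for polynomial optimization problems, SIAM J. Optim. 28 (2018) 1121–1150.

[2] V. Chandrasekaran, N. Srebro, P. Harsha, Complexity of inference in graphical models, in: Conference on Uncertainty in Artificial Intelligence, 2008, arXiv:1206.3240.

[3] R. Cytron, J. Ferrante, B.K. Rosen, M.N. Wegman, F.K. Zadeck, Efficiently computing static single assignment form and the control dependence graph, ACM Trans. Program. Lang. Syst. 13 (1991) 451–490.

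[4] A. Detavernier, J. De Bock, Local robustness quantification for naive Bayes classifiers and generative forests: a general approach, arXiv:2609.11366, 2026.

[5] R. Diestel, Graph Theory, 5th ed., Springer, 2017.

[6] G.L. Duarte, H. Eto, T. Hanaka, Y. Kobayashi, Y. Kobayashi, D. Lokshtanov, L.L.C. Pedrosa, R.C.S. Schouery, U.S. Souza, Computing the largest bond and the maximum connected cut of a graph, Algorithmica 83 (2021), arXiv:2007.04513.

[7] E. Fagiuoli, M. Zaffalon, 2U: an exact interval propagation algorithm for polytrees with binary variables, Artif. Intell. 106 (1998) 77–107.

[8] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.

[9] L. Georgiadis, R.E. Tarjan, Dominator tree certification and divergent spanning trees, ACM Trans. Algorithms 12 (2016).

[10] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62 (2001) 367–375.

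[11] T. Korhonen, A single-exponential time 2-approximation algorithm for treewidth, in: IEEE Symposium on Foundations of Computer Science, 2021.

[12] O.L. Mangasarian, T.-H. Shiau, A variable-complexity norm maximization problem, SIAM J. Algebraic Discrete Methods 7 (1986) 455–461.

[13] L. Mattei, A. Antonucci, D.D. Mauá, A. Facchini, J. Villanueva Llerena, Tractable inference in credal sentential decision diagrams, Int. J. Approx. Reason. 125 (2020), arXiv:2008.08524.

[14] D.D. Mauá, D. Conaty, F.G. Cozman, K. Poppenhaeger, C.P. de Campos, Robustifying sum-product networks, Int. J. Approx. Reason. 101 (2018) 163–180.

[15] D.D. Mauá, C.P. de Campos, A. Benavoli, A. Antonucci, Probabilistic inference in credal networks: new complexity results, J. Artif. Intell. Res. 50 (2014) 603–637.

[16] D.D. Mauá, C.P. de Campos, M. Zaffalon, Updating credal networks is approximable in polynomial time, Int. J. Approx. Reason. 53 (2012) 1183–1199.

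[17] D.R. Montalván Hernández, T. Centen, T. Krak, E. Quaeghebeur, C. de Campos, Beyond tree-shaped credal probabilistic circuits, Int. J. Approx. Reason. 171 (2024) 109047.

[18] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

[19] H. Poon, P. Domingos, Sum-product networks: a new deep architecture, in: Conference on Uncertainty in Artificial Intelligence, 2011.

[20] N. Robertson, P.D. Seymour, Graph minors. V. Excluding a planar graph, J. Comb. Theory, Ser. B 41 (1986) 92–114.

[21] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, 1991.

[22] H. Wijk, B. Wang, M. Kwiatkowska, Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits, in: International Joint Conference on Artificial Intelligence, 2022, arXiv:2205.05793.

[23] B. Mohar, Face covers and the genus problem for apex graphs, J. Comb. Theory, Ser. B 82 (2001) 102–117.
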